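# A Short Proof of the Exact Rate-Memory Tradeoff for Caching with Uncoded Prefetching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a server that delivers equal-size files over a shared link to users with equal-size caches, each cache holding uncoded bits. Yu, Maddah-Ali and Avestimehr determined the minimum average rate of this system under uniform demands, for all numbers of files and users and all cache sizes. We give a short, self-contained proof of their theorem. The main simplification is in the delivery scheme. We regard the multicast messages as the coefficients of one polynomial in variables that square to zero. After a linear change of variables, the optimal load is just the number of monomials that can occur. This removes the cancellation identity by which earlier proofs rebuild omitted messages. The converse is a counting form of the known acyclic bound, averaged once. The same two lemmas give the peak rate and the decentralized tradeoff under uncoded prefetching.

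## I. Introduction

Caches near the users allow a network to move part of its traffic away from the busy hours. Content is stored in a placement phase, before the requests are known, and what is missing is sent in a delivery phase. Maddah-Ali and Niesen [2] showed that, with a suitable placement, a single XOR can serve many users at once.

The best possible rate is known when the prefetching is uncoded, meaning that the caches store plain bits of the files. Wan, Tuninetti and Piantanida [3], [4] proved that the scheme of [2] minimizes the peak rate when there are at least as many files as users. Yu, Maddah-Ali and Avestimehr [1] then found both the average rate under uniform demands and the peak rate, for all parameters.

The central step of [1] is to show that some XORs of [2] can be omitted when requests are repeated. One requester of each file is made a leader, and only the XORs that involve a leader are sent. For each omitted XOR, the proof constructs a family of transmitted ones, indexed by systems of representatives of the requested files. A parity count then shows that this family adds up to the omitted XOR. The derivation through index coding in [5] starts from the same transmissions. The extensions to linear demands in [6], [7] also rebuild each omitted message explicitly, with determinants as coefficients.

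In this paper we avoid the reconstruction altogether. All the XORs together form one polynomial, and a repeated request shows up as a common factor in it. Taking these factors as new variables confines the polynomial to a space of the right dimension. The server only has to say which element of that space it holds.

Our contributions are the following:

- An achievability proof by a change of variables, which needs no leaders, no relations among messages, and only one decoding rule for all users.
- A complete proof of the average-rate theorem of [1], whose converse needs neither demand types nor Fano's inequality.
- Short derivations of the peak-rate and decentralized results of [1] from the same two lemmas.

The first item is the new idea, and the other ingredients should be credited as follows. The placement and the XORs are from [2]. The converse rests on the acyclic bound of index coding [10], which was brought to caching in [3] and appears as a genie argument in [1]. Its shortest treatment known to us is Tuninetti's [8, App. A], for the zero-error peak rate, with achievability quoted from [1]. Section V uses the same averaging and the same form of the rate function, adapted to average rates and nonzero error probability.

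Our polynomial ring is the exterior algebra over $\mathbb F_2$. Dimension counts in exterior algebras are classical in combinatorics (see, e.g., [11]) and have been used for storage codes [12]. We are not aware of an earlier use for the present theorem. Reed–Muller codes are used in [9] to carry the scheme of [1] over to systems with offline users; we have seen only part of that paper.

Section II defines the problem and Section III states the result. Section IV proves achievability and Section V proves the converse. Section VI treats decentralized caching. No result from the references is used in any proof.

## II. System Model and Problem Definition

We use the model of [1]. We write $[n]=\{1,\dots,n\}$, and set $\binom nk=0$ for $k>n$.

### A. System Model

A server holds a database of $N$ files $W_1,\dots,W_N$, each consisting of $F$ bits. All $NF$ bits are independent and uniform. An error-free broadcast link connects the server to $K$ users. Each user can cache $MF$ bits, where $M\in[0,N]$, and we put $t=KM/N$.

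**Definition 1.** An *uncoded prefetching* $\mathcal M=(\mathcal M_1,\dots,\mathcal M_K)$ gives each user $k$ a set $\mathcal M_k$ of at most $MF$ positions in the database. The user caches the bits at these positions.

After the placement, user $k$ requests file $d_k$. The vector $\boldsymbol d\in[N]^K$ is the *demand*, and $N_{\rm e}(\boldsymbol d)$ is the number of its distinct entries.

### B. Problem Definition

**Definition 2.** A rate $R$ is *$\epsilon$-achievable* for $\boldsymbol d$ and $\mathcal M$ if the database can be encoded into a message $X$ of $RF$ bits such that each user $k$ decodes $W_{d_k}$ from $X$ and its cache with error probability at most $\epsilon$. The encoder and decoders may depend on $\boldsymbol d$ and $\mathcal M$.

Let $R^*_\epsilon(\boldsymbol d,\mathcal M)$ be the least such rate. With $\boldsymbol d$ uniform on $[N]^K$, the minimum average rate is

$$
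R^*=\sup_{\epsilon>0}\ \limsup_{F\to\infty}\ \min_{\mathcal M}\ \mathbb E_{\boldsymbol d}\big[R^*_\epsilon(\boldsymbol d,\mathcal M)\big].
$$

Replacing $\mathbb E_{\boldsymbol d}$ by $\max_{\boldsymbol d}$ defines the minimum peak rate $R^*_{\rm peak}$.

## III. Main Results

For $r\in[K]$ and $s\in\{0,\dots,K\}$, let

$$
c_r(s)=\frac{\binom K{s+1}-\binom{K-r}{s+1}}{\binom Ks}. \tag{1}
$$

Extend $c_r$ to the interval $[0,K]$ by linear interpolation.

**Theorem 1** (Yu, Maddah-Ali and Avestimehr [1]). *For all $N$, $K$ and $M\in[0,N]$, the minimum average rate under uncoded prefetching and uniform demands is*

$$
R^*=\mathbb E_{\boldsymbol d}\big[c_{N_{\rm e}(\boldsymbol d)}(t)\big].
$$

*As a function of $t$, this is the lower convex envelope of its values at $t=0,1,\dots,K$.*

**Remark 1.** The proof gives slightly more. For every fixed $\epsilon<1/K$, the minimum average rate at file size $F$ is within $O(1/F)$ of this value; see (4) and (7).

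**Corollary 1** ([1]). *Under uncoded prefetching, $R^*_{\rm peak}=c_{\min\{N,K\}}(t)$ for all $N$, $K$ and $M\in[0,N]$.*

The next two sections prove Theorem 1. The corollary is proved in Appendix A.

## IV. The Optimal Caching Scheme

We compute with polynomials over $\mathbb F_2$, with one variable for each user and the rule $x_k^2=0$. That is, we work in the commutative ring

$$
\Lambda=\mathbb F_2[x_1,\dots,x_K]/(x_1^2,\dots,x_K^2).
$$

The monomials $x_A=\prod_{k\in A}x_k$, for $A\subseteq[K]$, form a basis of $\Lambda$. Since $(a+b)^2=a^2+b^2$ in characteristic two, *every linear form in $\Lambda$ squares to zero.*

### A. Motivating Example

Take four users and two files $A$ and $B$ of four bits each. User $k$ caches $A_k$ and $B_k$, so $t=1$. Suppose that users 1 and 2 request $A$, and users 3 and 4 request $B$. Write the files as $a=\sum_kA_kx_k$ and $b=\sum_kB_kx_k$, and form

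$$
Y=(x_1+x_2)\,a+(x_3+x_4)\,b .
$$

The six coefficients of $Y$ are the six XORs of [2]. For instance, the coefficient of $x_2x_4$ is $A_4+B_2$, which serves users 2 and 4.

Now pass to the variables $y_1=x_1+x_2$, $y_2=x_3+x_4$, $y_3=x_2$, $y_4=x_4$. Since $Y=y_1a+y_2b$, the monomial $y_3y_4$ cannot occur. Indeed,

$$
\begin{aligned}
Y={}&(A_3+B_1)\,y_1y_2+(A_1+A_2)\,y_1y_3+(A_3+A_4)\,y_1y_4\\
&+(B_1+B_2)\,y_2y_3+(B_3+B_4)\,y_2y_4 .
\end{aligned}
$$

So five bits describe all six XORs, and the rate is $5/4=c_2(1)$.

### B. General Schemes

We first treat files of one particular length.

**Lemma 1.** *Let $s\in\{0,\dots,K\}$ and $F=\binom Ks$. Label the bits of file $n$ as $W_{n,T}$, where $T$ runs over the $s$-subsets of $[K]$, and let user $k$ cache the bits with $k\in T$. Then any demand with $r$ distinct requests can be served without error using $\binom K{s+1}-\binom{K-r}{s+1}$ bits.*

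*Proof.* Put

$$
w_n=\sum_{|T|=s}W_{n,T}\,x_T,\qquad Y=\sum_{k=1}^Kx_k\,w_{d_k}.
$$

For $|A|=s+1$, the coefficient of $x_A$ in $Y$ is

$$
\sum_{j\in A}W_{d_j,A\setminus\{j\}}. \tag{2}
$$

If user $k$ lacks the bit $W_{d_k,T}$, then $k\notin T$. This bit is a term of (2) for $A=T\cup\{k\}$, and the user has cached all the other terms. It is therefore enough to communicate $Y$.

Number the requested files $1,\dots,r$, and group the terms of $Y$ by file:

$$
Y=y_1w_1+\dots+y_rw_r,\qquad y_n=\sum_{k:\,d_k=n}x_k. \tag{3}
$$

The forms $y_1,\dots,y_r$ are nonzero and have disjoint supports. Hence they extend to a basis $y_1,\dots,y_K$ of the linear forms, chosen as a function of the demand alone. Rewrite each $w_n$ as a homogeneous polynomial of degree $s$ in this basis. Since $y_i^2=0$ for all $i$, equation (3) then expresses $Y$ as a linear combination of the products

$$
\prod_{i\in A}y_i,\qquad |A|=s+1,\quad A\cap[r]\ne\emptyset .
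$$

There are $\binom K{s+1}-\binom{K-r}{s+1}$ such products. The server sends their coefficients, and every user then knows $Y$. ∎

In Lemma 1 each user caches a fraction $s/K$ of the database, and the rate is $c_r(s)$. General $t$ and $F$ follow by memory sharing. Write $t=(1-\alpha)s+\alpha(s+1)$, with $s\in\{0,\dots,K-1\}$ and $\alpha\in[0,1]$. Cut every file into

- $\lfloor(1-\alpha)F/\binom Ks\rfloor$ blocks of length $\binom Ks$,
- $\lfloor\alpha F/\binom K{s+1}\rfloor$ blocks of length $\binom K{s+1}$, and
- a remainder of at most $2^K$ bits.

Apply Lemma 1 to each block, with parameter $s$ or $s+1$. Leave the remainders uncached, and send those of the requested files directly. This prefetching $\mathcal M$ uses at most $NFt/K=MF$ bits per cache, and for every $\boldsymbol d$ and $\epsilon\ge0$,

$$
R^*_\epsilon(\boldsymbol d,\mathcal M)\le c_{N_{\rm e}(\boldsymbol d)}(t)+\frac{K2^K}{F}. \tag{4}
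$$

This proves achievability. The next two remarks are not needed for the theorem.

**Remark 2** (The original scheme). Choose one requester of each requested file as its leader. The scheme of [1] sends the part $Y'$ of $Y$ whose monomials $x_A$ involve a leader, and omits the rest, $Y''$. Let $\pi$ be the ring homomorphism that fixes the variables of the non-leaders and maps each leader's variable to the sum of the variables of the other users requesting that file. It is well defined because linear forms square to zero. It annihilates $y_1,\dots,y_r$, so $\pi(Y)=0$ by (3). Hence $Y''=\pi(Y'')=\pi(Y')$, and that scheme is decodable too.

**Remark 3** (Cost of decoding). Efficient decoding is raised as a question in [1, Sec. IV-B]. Let $K\ge2$ and $s<K$, and take $y_{r+1},\dots,y_K$ to be the variables of the non-leaders. The change of variables consists of $K-r$ substitutions $z\mapsto z+z'$. Each one adds the coefficient of $zm$ to that of $z'm$, for the $\binom{K-2}s$ monomials $m$ of degree $s$ in the other variables. Including (2), a user performs at most

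$$
(K-r)\binom{K-2}s+s\binom{K-1}s\le(K-1)\binom{K-1}s
$$

XORs, or at most $K-1$ per missing bit.

## V. Converse

We start by rewriting the rate function. For $\ell\in[K]$, let

$$
p_\ell(s)=\frac{\binom{K-s}{\ell}}{\binom K\ell}=\frac{\binom{K-\ell}{s}}{\binom Ks}.
$$

This is the probability that a uniformly random $\ell$-set of users avoids a given $s$-set. The numerator of (1) counts the $(s+1)$-subsets of $[K]$ that meet $[r]$. For each $\ell\le r$, exactly $\binom{K-\ell}s$ of them have least element $\ell$. Hence

$$
c_r(s)=\sum_{\ell=1}^rp_\ell(s). \tag{5}
$$

The differences $p_\ell(s)-p_\ell(s+1)=\binom{K-s-1}{\ell-1}/\binom K\ell$ are nonnegative and nonincreasing in $s$. So $c_r$ is nonincreasing and convex on $[0,K]$. As it is linear between consecutive integers, this already proves the last sentence of Theorem 1.

Now fix any uncoded prefetching $\mathcal M$. A *leader list* for a demand $\boldsymbol d$ is a sequence $\boldsymbol u=(u_1,\dots,u_r)$ containing exactly one requester of each requested file, in any order. Call a position of the database *hidden* if, for some $\ell$, it lies in file $d_{u_\ell}$ and none of $u_1,\dots,u_\ell$ caches it. Let $h$ be the number of hidden positions.

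**Lemma 2.** *Suppose that $R$ is $\epsilon$-achievable for $\boldsymbol d$ and $\mathcal M$, with $\epsilon<1/K$. Then, for every leader list,*

$$
RF\ge h+\log_2(1-K\epsilon).
$$

*Proof.* Call a database *good* if all users decode correctly on it. By the union bound, at least $(1-K\epsilon)2^{NF}$ databases are good.

A good database is determined by $X$ and its non-hidden bits. To see this, suppose that the files requested by $u_1,\dots,u_{\ell-1}$ have been recovered. Any hidden position cached by $u_\ell$ lies in one of these files. So the whole cache of $u_\ell$ is known, and its decoder yields the next file. After $r$ steps all hidden bits are known.

Therefore $(1-K\epsilon)2^{NF}\le2^{RF}\,2^{NF-h}$. ∎

It remains to average $h$. Draw $\boldsymbol d$ uniformly among the demands with $r$ distinct requests, and then draw $\boldsymbol u$ uniformly among its leader lists. The law of $(\boldsymbol d,\boldsymbol u)$ is unchanged when the users or the files are renamed. Thus, for each $\ell\le r$, the set $\{u_1,\dots,u_\ell\}$ and the file $d_{u_\ell}$ are uniform and independent.

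Let $s_b$ be the number of users that cache position $b$. By the preceding observation and (5), $b$ is hidden with probability

$$
\sum_{\ell=1}^r\frac1N\,p_\ell(s_b)=\frac{c_r(s_b)}N .
$$

The cache constraint says that the mean of $s_b$ over the $NF$ positions is at most $KMF/(NF)=t$. Since $c_r$ is convex and nonincreasing, Jensen's inequality gives

$$
\frac{\mathbb E[h]}F=\frac1{NF}\sum_bc_r(s_b)\ge c_r(t). \tag{6}
$$

By Lemma 2, for every $\mathcal M$, every $r\le\min\{N,K\}$ and every $\epsilon<1/K$,

$$
\mathbb E\big[R^*_\epsilon(\boldsymbol d,\mathcal M)\,\big|\,N_{\rm e}(\boldsymbol d)=r\big]\ge c_r(t)+\frac{\log_2(1-K\epsilon)}F. \tag{7}
$$

Average over $r$ and let $F\to\infty$. The resulting lower bound matches (4), and Theorem 1 is proved. ∎

## VI. Extension to the Decentralized Setting

### A. System Model and Problem Formulation

In decentralized caching [13], [1], the users draw their sets $\mathcal M_k$, each of size at most $MF$, independently from a common distribution $P_F$. The family $P=(P_F)$ does not depend on $K$.

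A rate is $\epsilon$-achievable for a demand if it is $\epsilon_{\mathcal M}$-achievable for each realization $\mathcal M$, with $\mathbb E[\epsilon_{\mathcal M}]\le\epsilon$. Take the least such rate, average it over uniform demands, and apply $\sup_{\epsilon>0}\limsup_{F\to\infty}$. This defines $R^*_K(P)$. Using the maximum over demands instead defines $R^*_{K,\rm peak}(P)$.

### B. Exact Rate-Memory Tradeoff for Decentralized Setting

Let $\mu=M/N$ and

$$
g_r=\sum_{\ell=1}^r(1-\mu)^\ell .
$$

For $M>0$ this equals $\frac{N-M}M\big(1-(1-\mu)^r\big)$.

**Theorem 2** ([1]). *Every decentralized uncoded prefetching $P$ satisfies, for every $K$,*

$$
R^*_K(P)\ge\mathbb E_{\boldsymbol d}\big[g_{N_{\rm e}(\boldsymbol d)}\big],\qquad R^*_{K,\rm peak}(P)\ge g_{\min\{N,K\}},
$$

*where $\boldsymbol d$ is uniform on $[N]^K$. A single $P$ attains both bounds for all $K$.*

Appendix B derives this from Lemmas 1 and 2. The converse works with the given $K$ users, whereas [1] adds inactive users and lets their number tend to infinity.

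## VII. Concluding Remarks

The saving from repeated requests comes from the grouping in (3): the $K$ user variables multiply the files through only $r$ linear forms. The same observation applies if users request $\mathbb F_2$-linear combinations of files. The forms $y_n$ then span a space whose dimension is the rank of the demand matrix, and the proof of Lemma 1 gives the binary case of [6, Thm. 1].

Our converse relies on caches being sets of positions, and we make no claim about coded prefetching.

## Appendix A: Minimum Peak Rate for Centralized Caching

Let $r_0=\min\{N,K\}$. By (5), $c_r(t)$ is nondecreasing in $r$, so (4) gives $R^*_{\rm peak}\le c_{r_0}(t)$. The maximum over all demands is at least the mean over those with $r_0$ distinct requests. Hence (7) gives the reverse inequality. ∎

## Appendix B: Proof of Theorem 2

### A. The Optimal Decentralized Caching Scheme

We use a random placement as in [13]. Each user picks a uniformly random set of $\lfloor\mu F\rfloor$ indices in $[F]$, and caches these positions of every file.

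For $T\subseteq[K]$, let $n_T$ count the indices picked by exactly the users in $T$, and put $a_s=\mu^s(1-\mu)^{K-s}$. Then $n_T$ has mean $a_{|T|}F+O(1)$. Its variance is $O(F)$, because the indicators of two different indices have covariance $O(1/F)$. By Chebyshev's inequality, with probability $1-o(1)$ we have $|n_T-a_{|T|}F|\le F^{2/3}$ for all $T$.

On this event, all but $O(F^{2/3})$ indices can be grouped into blocks of the kind in Lemma 1, with at most $a_sF$ blocks of parameter $s$. Each such block takes one index for each $T$ of size $s$. Apply the lemma to every block and send the leftover requested bits directly. By (5) and the binomial theorem, a demand with $r$ distinct requests is served at rate at most

$$
\sum_{s=0}^Ka_s\sum_{\ell=1}^r\binom{K-\ell}s+o(1)=\sum_{\ell=1}^r(1-\mu)^\ell+o(1)=g_r+o(1).
$$

Set $\epsilon_{\mathcal M}=0$ on this event and $\epsilon_{\mathcal M}=1$ otherwise. Since $g_r$ is nondecreasing in $r$, both bounds of the theorem are attained.

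### B. Converse

Fix a demand, a leader list and an $\epsilon$-achievable rate $R$. The number $h\le KF$ now depends on the random prefetching. If $h\ge RF+1$, Lemma 2 forces $\epsilon_{\mathcal M}\ge1/(2K)$. By Markov's inequality, this has probability at most $2K\epsilon$. Hence

$$
\mathbb E_{\mathcal M}[h]\le RF+1+2K^2\epsilon F .
$$

Let $q_b$ be the probability that a user caches position $b$. The mean of $q_b$ over all positions is at most $\mu$. By independence of the caches, a position $b$ of file $d_{u_\ell}$ is hidden with probability $(1-q_b)^\ell$. Drawing $(\boldsymbol d,\boldsymbol u)$ as in Section V and using Jensen's inequality, we get

$$
\frac{\mathbb E[h]}F=\sum_{\ell=1}^r\frac1{NF}\sum_b(1-q_b)^\ell\ge g_r .
$$

So the mean rate over the demands with $r$ distinct requests is at least $g_r-1/F-2K^2\epsilon$. Average over $r$ for the first bound, and take $r=\min\{N,K\}$ for the second. Letting $F\to\infty$ and then $\epsilon\to0$ completes the proof. ∎

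## References

[1] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, vol. 64, no. 2, pp. 1281–1296, 2018. arXiv:1609.07817.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, pp. 2856–2867, 2014.

[3] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE Inf. Theory Workshop*, 2016. arXiv:1511.02256.

[4] K. Wan, D. Tuninetti, and P. Piantanida, "An index coding approach to caching with uncoded cache placement," *IEEE Trans. Inf. Theory*, vol. 66, no. 3, pp. 1318–1332, 2020.

[5] K. Wan, D. Tuninetti, and P. Piantanida, "A novel index coding scheme and its application to coded caching," arXiv:1702.07265, 2017.

[6] K. Wan, H. Sun, M. Ji, D. Tuninetti, and G. Caire, "On optimal load-memory tradeoff of cache-aided scalar linear function retrieval," arXiv:2001.03577, 2020.

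[7] Y. Ma and D. Tuninetti, "A general coded caching scheme for scalar linear function retrieval," arXiv:2102.02122, 2021.

[8] D. Tuninetti, "Hotplug coded caching: Uncoded versus row-wise coded placements," arXiv:2611.03045, 2026.

[9] D. Tuninetti, "Hotplug coded caching: Embedding the YMA and interference elimination schemes via Reed–Muller codes," arXiv:2611.05772, 2026.

[10] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, pp. 1479–1494, 2011.

[11] G. Kalai, "Hyperconnectivity of graphs," *Graphs and Combinatorics*, vol. 1, pp. 65–79, 1985.

[12] I. Duursma, X. Li, and H.-P. Wang, "Multilinear algebra for distributed storage," arXiv:2006.08911, 2020.

[13] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, vol. 23, no. 4, pp. 1029–1040, 2015.
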